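# Exploration Consistency in Decentralized Multi-Armed Bandits Is Free from Dimension Three On: A Sharp Trade-Off over Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Decentralized bandit algorithms often enforce exploration consistency: at every time, all agents have pulled each arm about equally often. This paper asks how much regret that property costs, and answers the question for every strongly connected directed graph. For a fixed number of arms, the smallest root-mean-square difference between two agents' pull counts is determined, up to constants, by the permitted additive regret and a consensus profile of the graph. With $N$ agents and additive regret $\Gamma$, it is of order $N/\Gamma$ on a ring and $1+N^{1/4}/\Gamma$ on a two-dimensional torus, and it is bounded on tori of higher dimension. On an infinite undirected graph, bounded regret and bounded count differences can be achieved together if and only if balls grow at least cubically. For vertex-transitive graphs, this means that simple random walk is transient.

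## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses among arms with unknown reward distributions and tries to earn nearly as much as the best arm would give. The unavoidable loss, or regret, is logarithmic in time [2], [3]. Agents who face the same arms and communicate over a network can divide this loss among themselves [4], [5].

Zhu and Liu [1] gave such an algorithm for strongly connected directed graphs. A key step of their analysis is *exploration consistency*: in a network of $N$ agents, the numbers of times two agents have pulled an arm never differ by more than $3N+1$ [1, Lemma 8]. The property makes the agents' sample means comparably reliable. It also means that all sites receive nearly the same mix of decisions.

Their regret bound has an additive term that also grows at least linearly in $N$. It is natural to ask whether the two quantities are linked. How consistent can the agents be for a given additive regret, and which feature of the network decides?

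### A. Problem Formulation

There are $N\ge2$ agents, $M\ge2$ arms, and a known horizon $T\ge\max\{N,M\}$. The agents are the vertices of a strongly connected directed graph $\mathbb G$. Let $d_{j,i}$ be the distance from $j$ to $i$, let $D$ be the diameter, and for integers $r\ge1$ put
$$\mathcal N_i^r=\{j:d_{j,i}\le r\},\qquad V(r)=\min_i|\mathcal N_i^r|.$$
Strong connectivity gives $V(r)\ge\min\{r+1,N\}$.

At each time $t\in\{1,\dots,T\}$, agent $i$ pulls an arm $k$ and receives a reward $X_{i,k}(t)\in[0,1]$. It then sends messages, which its out-neighbors can use from time $t+1$ on. All rewards are independent, and their laws do not depend on $t$. As in [1], the law of $X_{i,k}(t)$ may depend on $i$, but its mean $\mu_k$ may not. A choice of these laws is an *instance*. For the analysis, we order the arms so that $\mu_1\ge\dots\ge\mu_M$ and write $\Delta_k=\mu_1-\mu_k$.

Let $n_{i,k}(t)$ count the pulls of arm $k$ by agent $i$ up to time $t$. The agent's regret is $R_i(t)=\sum_k\Delta_k\mathbf E[n_{i,k}(t)]$. An algorithm has **overhead** $\Gamma$ if, for every instance and every agent,
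$$R_i(T)\le\sum_{k:\Delta_k>0}\frac{8\log T}{N\Delta_k}+\Gamma.\tag{1}$$
The sum is the leading term of the UCB1 bound [3], divided among all $N$ agents. The **discrepancy** of the algorithm is
$$B=\sup_{\text{instances}}\ \max_{i,j,k}\Big\|\max_{t\le T}|n_{i,k}(t)-n_{j,k}(t)|\Big\|_{\rm rms},\tag{2}$$
where $\|Z\|_{\rm rms}=(\mathbf E Z^2)^{1/2}$. The goal is to find $B^*(\Gamma)$, the infimum of $B$ over all algorithms with overhead $\Gamma$. Remark 2 treats almost sure bounds on the count differences.

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_i$ is row $i$ of a matrix $P$, logarithms are natural, and $H=1+\frac12+\dots+\frac1M$.

### B. Related Work

Consistency lemmas appear in [1], [6], [7] as tools for bounding regret. The algorithm of [1] has count differences at most $3N+1$. Its leading regret term is divided by the largest neighborhood size $l_{\max}$ rather than by $N$.

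Barnea, Lancewicki and Mansour [8] give two results for undirected graphs that mark the ends of our problem. Agents who wait $D$ steps before using a reward can act identically, with additive regret $O(D\log M+M)$. Agents who do not wait can achieve additive regret $O(M^2+M\sqrt{\log T})$, but this result does not bound count differences. We know of no earlier trade-off between these two ends.

The closest lower bound concerns a single player. Chen and Lu [9] proved that, when regret is sublinear, worst-case regret times the worst-case standard deviation of the pull counts is $\Omega(T^{3/2})$. Wang, Ye and Zhong [10] studied the dependence on the number of arms. We take from [9] the idea that low regret forces an expected count to change quickly with the gap. In a network, however, two counts may fluctuate widely and still agree, so a bound on each count's variance does not answer our question.

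Replicable bandit algorithms [11] make independent runs agree by sharing a random elimination threshold. Our moving threshold is a deterministic counterpart. The observation that an arm is borderline in only a bounded number of phases is also used in [11].

Network geometry is known to limit agreement in other models, including noisy linear consensus on tori, where dimension three is also a threshold [12], and local coordination games [13].

### C. Contribution

Call a row-stochastic matrix $P$ *$r$-local* if $P_{ij}=0$ whenever $j\notin\mathcal N_i^r$. Define
$$\delta(r)=\min_{P\ r\text{-local}}\ \max_{i,j}\|P_i-P_j\|,\qquad \Phi(x)=\max_{r\ge x}\ r^{3/2}\delta(r).\tag{3}$$
Thus $\delta(r)$ measures how closely averages over $r$-hop neighborhoods can be made to agree. It is the value of a convex program, and it vanishes for $r\ge D$.

For fixed $M$ and overhead at least of order $\sqrt{\log T}$, we show that $B^*(\Gamma)$ behaves like $\Phi(\Gamma)/\Gamma$ on every strongly connected graph. Corollary 1 gives the precise statement. On undirected graphs, $\Phi$ can be replaced by the volume profile
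$$\Psi(x)=\max_{x\le r<D}\sqrt{r^3/V(r)},\tag{4}$$
where an empty maximum is zero. Cubic growth is therefore critical. On tori of dimension at least three, the bound $3N+1$ can be replaced, with high probability, by $O(\log M)$. The overhead needed for this is no larger in order than the graph-independent bound of [8].

## II. Algorithm

### A. Technical Challenges

We first explain (3) informally. An arm with gap $\Gamma/r$ must be abandoned by about time $r$. By then, two agents' estimates of the gap differ by about $\delta(r)/\sqrt r$. If each agent abandons the arm at time $\Gamma$ divided by its estimate, the two times differ by about $r^{3/2}\delta(r)/\Gamma$.

Three difficulties arise in turning this into an algorithm. First, weights that agree well may estimate badly, as when everyone copies a single agent. The weights must be spread out without spoiling their agreement. Second, disagreements at different time scales must not accumulate, since that would cost a logarithm in the critical dimension. Third, abandoning one arm changes the rate at which every other arm is pulled.

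### B. Algorithm Design

The algorithm has a parameter $\gamma\ge16MH$. For $L=1,2,4,\dots$, *phase $L$* consists of the times $L\le t<2L$. Let $L^*$ be the least power of two greater than $D$. The phases $L\le L^*$ form a local stage, which is followed by a global stage.

**Fusion weights:** Let $U^{(r)}$ be the matrix whose row $i$ is uniform on $\mathcal N_i^r$. Let $P$ attain $\delta(r)$, and define
$$Q^{(r)}_i=\min\{P_i,1/r\}+(P_i-1/r)_+\,U^{(r)},\tag{5}$$
where the minimum and the positive part are taken entrywise. Any weight above $1/r$ on an agent is thereby spread over that agent's neighborhood.

**Local reports:** If agent $i$ pulls arm $k$ at least $L/(2M)$ times in phase $L$, its report $\bar x_{i,k}(L)$ is the average of those rewards. Otherwise $\bar x_{i,k}(L)=0$.

**Local estimates:** If $L\le\gamma/2$, put $z_{i,k}(L)=0$ for all $k$. Otherwise put
$$z_{i,k}(L)=\sum_sQ^{(r)}_{is}\,\bar x_{s,k}(r),\qquad r=L/4.\tag{6}$$
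These reports are made at time $2r-1$ and travel at most $2r$ hops, so they arrive before phase $L$. The estimated gap is $g_{i,k}(L)=\max_{k'}z_{i,k'}(L)-z_{i,k}(L)$.

**Active arms and target counts:** For $t$ in phase $L$, let
$$\mathcal A_i(t)=\{k:g_{i,k}(L)\le\gamma/t\},\qquad p_{i,k}(t)=\frac{\mathbb 1(k\in\mathcal A_i(t))}{|\mathcal A_i(t)|},\qquad m_{i,k}(t)=\sum_{\tau\le t}p_{i,k}(\tau).$$
The arms in $\mathcal A_i(t)$ are called *active*. An arm with the largest estimate is always active.

**Algorithm 1.** Each agent $i$ does the following until time $T$.

1) **Transmitting:** It forwards all reports, active sets and global-stage rewards that it has produced or received.

2) **Local stage ($t<2L^*$):** It pulls an arm maximizing $m_{i,k}(t)-n_{i,k}(t-1)$, breaking ties in a fixed order.

3) **Global stage ($t\ge2L^*$):** It starts from $\mathcal S=\bigcup_j\mathcal A_j(L^*)$ and proceeds in cycles.

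   a) In a cycle, it pulls each arm of $\mathcal S$ exactly $\lceil D/|\mathcal S|\rceil$ times, in a fixed order.

   b) After each cycle except the first, it pools all agents' rewards from the cycles preceding the one just finished. This gives the same number $Nq$ of rewards for each arm of $\mathcal S$. It removes every arm whose pooled mean is more than $\sqrt{2\log T/(Nq)}$ below the largest pooled mean in $\mathcal S$.

Phase $L^*$ and every cycle last at least $D$ steps. Hence all agents have the data needed in step 3, and they act identically there. This stage is successive elimination [14] on delayed common data, as in [8].

**Oblivious version:** Replacing $Q^{(r)}$ by $U^{(r)}$ removes the need to know the graph. The agents draw random real labels and also forward their in-neighbor lists. By time $D+2\le2L^*$, each agent holds a set of labels closed under taking in-neighbors. It then knows $\mathbb G$, and so it can switch stages on time.

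### C. Main Results

Put $\gamma_0=\max\{16MH,\ 222\sqrt{M\log T}\}$.

**Theorem 1:** There is an absolute constant $C$ with the following property. For every strongly connected $\mathbb G$ and every $\gamma\ge\gamma_0$, Algorithm 1 has overhead $8H\gamma$ and discrepancy
$$B\le C\Big(\log M+\sqrt{M\log M}\ \frac{\Phi(\gamma/8)}{\gamma}\Big).\tag{7}$$
On every instance, with probability at least $1-2T^{-2}$, all $i,j,k$ and $t\le T$ satisfy
$$|n_{i,k}(t)-n_{j,k}(t)|\le C\Big(\log M+\sqrt{M\log T}\ \frac{\Phi(\gamma/8)}{\gamma}\Big).\tag{8}$$
The oblivious version has the same guarantees with $\Psi$ in place of $\Phi$.

**Lower Bound:** The next theorem applies even to agents who know the graph, share random bits and send unlimited messages.

**Theorem 2:** For every strongly connected $\mathbb G$, an algorithm with overhead $\Gamma\ge\sqrt{M\log T}$ and discrepancy $B$ satisfies
$$\Gamma B\ge\Phi(32\Gamma)/80.$$

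Taking $\gamma=8x$ in Theorem 1 and $\Gamma=x/32$ in Theorem 2 gives the trade-off.

**Corollary 1:** For every strongly connected $\mathbb G$ and every $x\ge\gamma_0$,
$$B^*(x/32)\ge\frac25\,\frac{\Phi(x)}x,\qquad B^*(64Hx)\le C\Big(\log M+\sqrt{M\log M}\,\frac{\Phi(x)}x\Big).$$

For fixed $M$, these bounds agree up to constant factors in both coordinates and an additive constant in the discrepancy. By Lemma 2 below, the oblivious version is optimal in the same sense on every undirected graph.

**Corollary 2:** Fix $M$ and $d$, and let $\mathbb G$ be the $d$-dimensional torus with equal sides and $N$ vertices. There are $c_1,c_2>0$ such that, for $c_1\sqrt{\log T}\le\Gamma\le c_2N^{1/d}$,
$$1+B^*(\Gamma)=\begin{cases}\Theta(N/\Gamma),&d=1,\\ \Theta(1+N^{1/4}/\Gamma),&d=2,\\ \Theta(1),&d\ge3.\end{cases}$$

For $d\ge3$, the profile $\Psi$ is bounded in terms of $d$ alone. The simultaneous bound (8) is then $O(\log M)$ already at $\gamma=\gamma_0$. On an arbitrary strongly connected graph we have $\Psi\le D$. Hence, for fixed $M$, overhead and discrepancy can always both be made $O(\sqrt D+\sqrt{\log T})$.

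**Remark 1:** The parameters $N$, $D$ and $l_{\max}$ do not determine the answer. Take the cycle $1\to2\to\dots\to N\to1$ and add arcs from vertex 1 to all others. Every row of $P$ can be concentrated on vertex 1, so $\Phi=0$. Now reverse all arcs. For $2r+3\le N$, the sets $\mathcal N_2^r$ and $\mathcal N_{r+3}^r$ are disjoint and have size $r+1$. Lemma 2 gives $\Phi(x)=\Theta(N)$ for $x\le N/4$ and large $N$. Both graphs have $D=N-1$ and $l_{\max}=N$. □

**Remark 2:** An almost sure guarantee, as in [1], is expensive in every dimension. Let $\mathbb G$ be undirected. Suppose that count differences are almost surely at most $b$ when all arms are Bernoulli$(1/2)$. Let $R$ bound every agent's regret when the mean of one fixed arm is changed to $3/4$ or to $1/4$. Then
$$b+8R\ge D/2-1.$$
To see this, take $i,j$ at distance $D$ and $r=\lceil D/2\rceil-1$. Give the fixed arm mean $3/4$ on $\mathcal N_i^r$ and mean $1/4$ elsewhere. The bound $b$ persists by absolute continuity. Up to time $r$, each of $i$ and $j$ sees a homogeneous instance. Their expected numbers of pulls of that arm are therefore at least $r-4R$ and at most $4R$, respectively. □

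On infinite graphs the threshold is exact, with no logarithmic terms. Here time is unbounded, and the maxima over $i,j,t$ in (2) become suprema.

**Theorem 3:** Let $\mathbb G$ be an infinite, connected, locally finite undirected graph, and let $M\ge2$. The following are equivalent.

a) Some algorithm has finite discrepancy and has regret bounded uniformly over instances, agents and time.

b) $\inf_{r\ge1}V(r)/r^3>0$.

By theorems of Gromov, Trofimov and Varopoulos [15, Section 5], an infinite, connected, locally finite vertex-transitive graph either has $V(r)=O(r^2)$ and is recurrent, or satisfies b) and is transient. This gives the following.

**Corollary 3:** If the graph in Theorem 3 is vertex-transitive, then a) holds if and only if simple random walk on it is transient.

## III. Analysis

### A. Properties of the Graph Quantities

**Lemma 1:** For $r\le D$, the matrix $Q=Q^{(r)}$ is row-stochastic and $2r$-local. It satisfies $\|Q_i\|^2\le2/r$ and $\|Q_i-Q_j\|\le3\delta(r)$.

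*Proof:* Stochasticity and locality follow from (5). The entries of $U=U^{(r)}$ are at most $1/r$. Hence those of $Q$ are at most $2/r$, which gives the first bound.

Write $b_i=\min\{P_i,1/r\}$ and $c_i=(P_i-1/r)_+$. Both maps are 1-Lipschitz in each entry, so $\|b_i-b_j\|\le\delta(r)$ and $\|c_i-c_j\|\le\delta(r)$. The vector $c_i-c_j$ has at most $2r$ nonzero entries, so its $\ell_1$ norm is at most $\sqrt{2r}\,\delta(r)$. Every row of $U$ has norm at most $r^{-1/2}$. Thus $\|(c_i-c_j)U\|\le\sqrt2\,\delta(r)$, and the second bound follows. ∎

**Lemma 2:**

a) $\|U^{(r)}_i-U^{(r)}_j\|\le\sqrt{2/V(r)}$. Consequently $\Phi\le\sqrt2\,\Psi\le\sqrt2\,D$.

b) If $\mathcal N_i^r\cap\mathcal N_j^r=\emptyset$, then $\delta(r)\ge|\mathcal N_i^r|^{-1/2}$.

c) If $\mathbb G$ is undirected, then $\Psi(8x)\le23\,\Phi(x)$ for $x\ge1$.

*Proof:* The rows of $U^{(r)}$ are nonnegative with squared norms at most $1/V(r)$, and $V(r)\ge r$ for $r<D$. This proves a). In b), every $r$-local $P$ has $\|P_i-P_j\|\ge\|P_i\|\ge|\mathcal N_i^r|^{-1/2}$.

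For c), let $8x\le r<D$ and $r'=\lfloor r/4\rfloor$, so that $r'\ge r/8\ge x$. Every vertex is at distance at least $D/2>2r'$ from some other vertex. By b), $\delta(r')\ge V(r')^{-1/2}\ge V(r)^{-1/2}$. Hence $\sqrt{r^3/V(r)}\le8^{3/2}\Phi(x)$. ∎

### B. Preliminary Results

**Lemma 3** (Hoeffding [16])**:** If $Z$ is a sum of independent variables lying in intervals of lengths $a_1,\dots,a_n$, then $\mathbf P(|Z-\mathbf EZ|>y)\le2\exp(-2y^2/\sum_ha_h^2)$.

The following bound for greedy tracking is known; see [17]. We include its short proof.

**Lemma 4:** Throughout the local stage, $-1<m_{i,k}(t)-n_{i,k}(t)\le H-1$.

*Proof:* Fix $i$ and write $e_k=m_{i,k}-n_{i,k}$. In each step a probability vector is added to $e$, after which its entries sum to one. Then one is subtracted from a largest entry. That entry was positive, which proves the lower bound.

We show by induction on time that every set $S$ of $h$ arms satisfies $\sum_{k\in S}e_k\le h\sum_{q=h+1}^M1/q$. If the pulled arm belongs to $S$, the sum does not increase. Otherwise, adjoin the pulled arm to $S$. Its entry is largest before the subtraction, so the new sum over $S$ is at most
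$$\frac h{h+1}\Big(1+(h+1)\sum_{q=h+2}^M\frac1q\Big)=h\sum_{q=h+1}^M\frac1q.$$
The case $h=1$ is the upper bound. ∎

### C. Properties of the Reports

Fix a phase $L>\gamma/2$ and let $r=L/4$. Put $\xi_{s,k}=\bar x_{s,k}(r)-\mu_k$ if agent $s$ pulls arm $k$ at least $r/(2M)$ times in phase $r$, and put $\xi_{s,k}=0$ otherwise. For a deterministic vector $w$ with finite support, define
$$Y_L(w)=\max_k\Big|\sum_sw_s\xi_{s,k}\Big|.$$

**Lemma 5:** We have $\bar x_{s,k}(r)\le\mu_k+\xi_{s,k}$, with equality if $k$ is active for $s$ throughout phase $r$. Moreover, for $w\ne0$,
$$\mathbf P(Y_L(w)>y)\le2M\exp\Big(-\frac{ry^2}{M\|w\|^2}\Big),\qquad\|Y_L(w)\|_{\rm rms}\le\|w\|\sqrt{\frac{M\log(2eM)}r}.$$

*Proof:* The first inequality holds because $\mu_k\ge0$. By Lemma 4, an arm that is active throughout phase $r$ is pulled at least $r/M-H$ times in it. This is at least $r/(2M)$, since $r>\gamma/8\ge2MH$. So equality holds for such an arm.

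All pulls in phase $r$ are determined by rewards received before time $r$. Condition on those rewards. Then $\sum_sw_s\xi_{s,k}$ is a centered sum of independent terms whose squared ranges add up to at most $2M\|w\|^2/r$. Lemma 3 and a union bound over $k$ give the tail bound. The last bound follows from $\int_0^\infty\min\{1,2Me^{-u}\}\,du=\log(2eM)$. ∎

### D. Key Lemmas

Put $\varepsilon_L=\gamma/(16L)$ and
$$\mathcal K_L=\{k:\Delta_k\le3\gamma/(2L)\}=\{1,\dots,\kappa_L\},\qquad\mathcal U_L=\mathcal K_L\setminus\mathcal K_{4L}.$$
These sets are deterministic. Each arm belongs to $\mathcal U_L$ for at most two phases $L$, and arm 1 for none.

Call agent $i$ *accurate in phase $L$* if $L\le\gamma/2$, or if
$$z_{i,k}(L)\le\mu_k+\varepsilon_L\ \text{ for all }k,\qquad z_{i,k}(L)\ge\mu_k-\varepsilon_L\ \text{ for all }k\in\mathcal K_L.$$
The next two lemmas hold on every sample path, however the estimates for $L>\gamma/2$ are computed.

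**Lemma 6 (Regret of Accurate Phases):** If agent $i$ is accurate in phase $L$, then throughout that phase
$$\mathcal K_{4L}\subseteq\mathcal A_i(t)\subseteq\mathcal K_L.\tag{9}$$
The sum of $\sum_kp_{i,k}(t)\Delta_k$ over all times in accurate phases is at most $4H\gamma$.

*Proof:* If $L\le\gamma/2$, both $\mathcal A_i(t)$ and $\mathcal K_L$ contain every arm. Now let $L>\gamma/2$. For $k\in\mathcal K_{4L}$ we have $g_{i,k}\le\Delta_k+2\varepsilon_L\le\gamma/(2L)<\gamma/t$. For $k\notin\mathcal K_L$ we have $g_{i,k}\ge\Delta_k-2\varepsilon_L>\gamma/L\ge\gamma/t$. This proves (9).

If $k\in\mathcal K_{4L}$, then $p_{i,k}(t)\le1/k$ by (9). When $\Delta_k>0$, the phases with $k\in\mathcal K_{4L}$ have total length at most $3\gamma/(4\Delta_k)$. These terms therefore contribute at most $\frac34H\gamma$.

The arms of $\mathcal U_L$ have gaps at most $3\gamma/(2L)$. Their total share is at most $1-\kappa_{4L}/\kappa_L\le\log(\kappa_L/\kappa_{4L})$. They contribute at most
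$$\frac{3\gamma}2\sum_L\log\frac{\kappa_L}{\kappa_{4L}}\le3\gamma\log M\le3H\gamma.\qquad∎$$

**Lemma 7 (Exploration Consistency):** There are deterministic numbers $\alpha_{k,L}\ge0$ with $\sum_L\alpha_{k,L}\le4$ for which the following holds. If agents $i$ and $j$ are accurate in phase $L$ and $Y=\max_{k\in\mathcal K_L}|z_{i,k}(L)-z_{j,k}(L)|$, then every arm $k$ satisfies
$$\sum_{t=L}^{2L-1}|p_{i,k}(t)-p_{j,k}(t)|\le\alpha_{k,L}\Big(1+\frac{8L^2Y}\gamma\Big).$$

*Proof:* By (9), each agent's largest estimate is attained in $\mathcal K_L$. So $|g_{i,k}-g_{j,k}|\le2Y$ on $\mathcal K_L$. Let $g_{i,(h)}$ be the $h$th smallest of the numbers $g_{i,k}$, $k\in\mathcal K_L$. Then also $|g_{i,(h)}-g_{j,(h)}|\le2Y$. For $h\le\kappa_L$, we have $|\mathcal A_i(t)|\ge h$ exactly when $g_{i,(h)}\le\gamma/t$.

The thresholds $\gamma/t$ in phase $L$ are at least $\gamma/(4L^2)$ apart. An interval of length $2Y$ thus contains at most $Z=1+8L^2Y/\gamma$ of them. Together with (9), this has two consequences.

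- The agents disagree on whether arm $k$ is active at no more than $Z$ times, and never if $k\notin\mathcal U_L$.
- They disagree on whether at least $h$ arms are active at no more than $Z$ times, and never if $h\notin\mathcal U_L$.

For integers $1\le a\le M$ we have $1/a=1-\sum_{h=2}^M\mathbb 1(a\ge h)/(h(h-1))$. Therefore, at each time,
$$|p_{i,k}-p_{j,k}|\le|\mathbb 1(k\in\mathcal A_i)-\mathbb 1(k\in\mathcal A_j)|+\sum_{h=2}^M\frac{|\mathbb 1(|\mathcal A_i|\ge h)-\mathbb 1(|\mathcal A_j|\ge h)|}{h(h-1)}.$$
Summing over the phase proves the claim with
$$\alpha_{k,L}=\mathbb 1(k\in\mathcal U_L)+\sum_{h\in\mathcal U_L}\frac1{h(h-1)}.$$
Each index lies in at most two of the sets $\mathcal U_L$, so $\sum_L\alpha_{k,L}\le4$. ∎

The last lemma extracts a consensus matrix from an arbitrary bandit algorithm. Let $I_\theta$ be the instance in which a distinguished arm $\star$ is Bernoulli$(\theta)$ and all other arms are Bernoulli$(1/2)$.

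**Lemma 8 (From Algorithms to Weights):** Let $r\le T$ and $0<\epsilon\le1/4$. Suppose an algorithm with discrepancy $B$ satisfies $R_i(r)\le\epsilon r/4$ for every $i$ on both $I_{1/2-\epsilon}$ and $I_{1/2+\epsilon}$. Then $\delta(r)\le10\epsilon B/\sqrt r$.

*Proof:* Let $f_i=n_{i,\star}(r)$. The regret assumption gives $\mathbf E_{1/2+\epsilon}f_i\ge3r/4$ and $\mathbf E_{1/2-\epsilon}f_i\le r/4$. For each agent $s$, define the score
$$S_s=\sum_{t=1}^r\frac{X_{s,\star}(t)-\theta}{\theta(1-\theta)},$$
in which unobserved rewards are included. Under $I_\theta$ with $1/4\le\theta\le3/4$, the scores are independent and centered, with variance $r/(\theta(1-\theta))\le16r/3$.

The count $f_i$ depends only on the rewards of agents in $\mathcal N_i^r$ and on the algorithm's own randomness. Hence $\mathbf E_\theta[f_iS_s]=0$ for $s\notin\mathcal N_i^r$. Differentiating the Bernoulli likelihood gives $\frac d{d\theta}\mathbf E_\theta f_i=\sum_s\mathbf E_\theta[f_iS_s]$. So the vector $u_i$ with entries
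$$u_{is}=\frac2r\int_{1/2-\epsilon}^{1/2+\epsilon}\mathbf E_\theta[f_iS_s]\,d\theta$$
is supported on $\mathcal N_i^r$ and satisfies $\sum_su_{is}\ge1$.

Bessel's inequality gives
$$\sum_s\big(\mathbf E_\theta[(f_i-f_j)S_s]\big)^2\le\frac{16r}3\,\mathbf E_\theta(f_i-f_j)^2\le\frac{16r}3B^2.$$
By the triangle inequality for integrals, $\|u_i-u_j\|\le\frac2r\cdot2\epsilon\cdot B\sqrt{16r/3}\le10\epsilon B/\sqrt r$.

Let $P_i$ be the Euclidean projection of $u_i$ onto the probability simplex. It has the form $P_{is}=(u_{is}-\lambda_i)_+$. Since $\sum_su_{is}\ge1$, we have $\lambda_i\ge0$. Thus $P_i$ is still supported on $\mathcal N_i^r$, and $P$ is $r$-local. Projection onto a convex set does not increase distances, so $\|P_i-P_j\|\le10\epsilon B/\sqrt r$ for all $i,j$. ∎

### E. Proofs of the Main Results

**Proof of Theorem 1:** We may let the local stage run to its end even if time $T$ comes earlier. There are at most $T$ phases with $\gamma/2<L\le L^*$. In each of them write $r=L/4$ and $Q=Q^{(r)}$, and note that $\gamma/8<r<D$.

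*Accuracy.* Let $\mathcal E$ be the event that $Y_L(Q_i)\le\varepsilon_L$ for all these phases and all agents. By Lemmas 1 and 5,
$$\mathbf P(\mathcal E^c)\le2MNT\exp\Big(-\frac{\gamma^2}{8192M}\Big)\le2T^{-3}\le T^{-2}.$$
We claim that on $\mathcal E$ every agent is accurate in every phase. Suppose all agents are accurate in phase $r$. By (9), each arm of $\mathcal K_{4r}=\mathcal K_L$ is active for everyone throughout that phase. Lemma 5 then gives
$$z_{i,k}(L)\le\mu_k+\sum_sQ_{is}\xi_{s,k},\quad\text{with equality for }k\in\mathcal K_L.\tag{10}$$
So all agents are accurate in phase $L$, and the claim follows by induction.

*Consistency.* The agents' shares coincide when $L\le\gamma/2$, and count differences do not change in the global stage. On $\mathcal E$, Lemmas 4 and 7 together with (10) give
$$\max_t|n_{i,k}(t)-n_{j,k}(t)|\le H+\sum_{\gamma/2<L\le L^*}\alpha_{k,L}\Big(1+\frac{8L^2\,Y_L(Q_i-Q_j)}\gamma\Big).\tag{11}$$
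By Lemmas 1 and 5,
$$L^2\|Y_L(Q_i-Q_j)\|_{\rm rms}\le48\sqrt{M\log(2eM)}\ r^{3/2}\delta(r)\le48\sqrt{M\log(2eM)}\ \Phi(\gamma/8).$$
Outside $\mathcal E$ the count difference is at most $T$, which adds at most one to its root mean square. The triangle inequality and $\sum_L\alpha_{k,L}\le4$ now prove (7).

By Lemma 5 and a union bound, with probability at least $1-T^{-2}$ we have $Y_L(Q_i-Q_j)\le3\delta(r)\sqrt{7M\log T/r}$ for all pairs and phases. Substituting this in (11) proves (8).

*Regret.* On $\mathcal E$, Lemmas 4 and 6 bound the sum of the gaps of an agent's local-stage pulls by $4H\gamma+M$. By (9), the initial set $\mathcal S$ contains arm 1, and all its arms have gaps at most $3\gamma/(2D)$.

Regard the global-stage rewards as drawn in advance, in one sequence for each agent and arm. Let $\hat\mu_{k,q}$ be the pooled mean of every agent's first $q$ such rewards from arm $k$. Let $\mathcal E'$ be the event that
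$$|\hat\mu_{1,q}-\hat\mu_{k,q}-\Delta_k|\le\sqrt{2\log T/(Nq)}\quad\text{for all }k\text{ and all }q\le T.$$
Lemma 3 gives $\mathbf P(\mathcal E'^c)\le2M/T$.

On $\mathcal E\cap\mathcal E'$, arm 1 is never removed. A suboptimal arm $k$ survives a test only if $q\le8\log T/(N\Delta_k^2)$. This bounds its number of pulls before its last two cycles, and it accounts for the sum in (1).

To bound the last two cycles, list the arms in decreasing order of the number of cycles in which they take part. The $h$th arm takes part only in cycles with $|\mathcal S|\ge h$, so it is pulled at most $D/h+1$ times per cycle. The last two cycles of all arms therefore cost at most $3H\gamma+2M$.

The complement of $\mathcal E\cap\mathcal E'$ contributes at most $1+2M$ to the expected regret. The overhead is thus at most $7H\gamma+5M+1\le8H\gamma$.

For the oblivious version, replace Lemma 1 by $\|U_i^{(r)}\|^2\le1/r$ and Lemma 2a). ∎

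**Proof of Theorem 2:** Take any integer $r$ with $32\Gamma\le r<D$, and put $\epsilon=8\Gamma/r\le1/4$. Since $r\le N\le T$ and $\Gamma^2\ge M\log T$, inequality (1) on $I_{1/2\pm\epsilon}$ gives
$$R_i(r)\le R_i(T)\le\frac{Mr\log T}{N\Gamma}+\Gamma\le2\Gamma=\frac{\epsilon r}4.$$
Lemma 8 yields $r^{3/2}\delta(r)\le80\,\Gamma B$. For $r\ge D$ the left side is zero. ∎

**Proof of Corollary 2:** On the torus, $D=\Theta(N^{1/d})$ and $V(r)=\Theta(r^d)$ for $1\le r\le D$. For $d\le2$ and $1\le x\le D/2$, it follows that $\Psi(x)=\Theta(D^{(3-d)/2})$. For $d\ge3$, it follows that $\Psi=O(1)$. Apply Theorem 1 with $\gamma=\Gamma/(8H)$, Theorem 2 and Lemma 2. ∎

**Proof of Theorem 3:** On an infinite graph, read (3) with an infimum and suprema. Lemmas 2b) and 8 remain valid, because all vectors in their proofs have finite support.

*a) implies b).* Let $\Gamma\ge1$ bound the regret. For $r\ge16\Gamma$, Lemma 8 with $\epsilon=4\Gamma/r$ gives $\delta(r)\le40\,\Gamma Br^{-3/2}$. Every ball of radius $r$ is disjoint from some other such ball, so $\delta(r)\ge V(r)^{-1/2}$. Hence $V(r)\ge r^3/(40\,\Gamma B)^2$ for all large $r$, which implies b).

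*b) implies a).* Suppose $V(r)\ge vr^3$ with $v>0$. Below, $c>0$ and the implied constants depend only on $v$ and $M$. Take $\gamma=16MH$ and run the local stage forever, with two changes in each phase $L=4r>\gamma/2$.

First, let $Q_i$ be uniform on a fixed set $J_i^r\subseteq\mathcal N_i^r$ of exactly $\lceil vr^3\rceil$ agents.

Second, note that every agent pulls each arm once in its first $M$ steps. Let $y_{i,k}(L)$ be the average of these first rewards from arm $k$ over $J_i^r$. Replace the estimate (6) by the nearest point of the interval
$$[\,y_{i,k}(L)-\varepsilon_L/2,\ y_{i,k}(L)+\varepsilon_L/2\,].$$
This clipping lets an agent recover from earlier errors. Since $M<r$, the pulls in phase $r$ are still determined by rewards received before time $r$. So Lemmas 4–7 still apply.

Let $F_{i,L}$ be the event that $|y_{i,k}(L)-\mu_k|\le\varepsilon_L/4$ for all $k$. For $L\le\gamma/2$, let it be the sure event. On $F_{i,L}$, agent $i$ is accurate in phase $L$, whatever happened in earlier phases. By Lemma 3,
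$$\mathbf P(F_{i,L}^c)\le2M\exp(-vr^3\varepsilon_L^2/8)\le2Me^{-cL}.$$
By Lemmas 4 and 6, the regret at every time is at most $M+4H\gamma+\sum_L2MLe^{-cL}<\infty$.

For $L>\gamma/2$, let $G_{i,L}$ be the event that $F_{i,L}$ holds, that $F_{s,r}$ holds for every $s\in J_i^r$, and that $Y_L(Q_i)\le\varepsilon_L/4$. The preceding bound and Lemma 5 give $\mathbf P(G_{i,L}^c)=O(L^3e^{-cL})$, after decreasing $c$.

On $G_{i,L}$, the unclipped estimate of each $k\in\mathcal K_L$ equals $\mu_k+\sum_sQ_{is}\xi_{s,k}$, as in (10). It lies within $\varepsilon_L/2$ of $y_{i,k}(L)$, so clipping leaves it unchanged. Apply Lemma 7 in the phases where $G_{i,L}\cap G_{j,L}$ holds, and bound the contribution of every other phase by its length. With Lemma 4, this gives
$$\sup_t|n_{i,k}(t)-n_{j,k}(t)|\le H+\sum_{L>\gamma/2}\Big[\alpha_{k,L}\Big(1+\frac{8L^2\,Y_L(Q_i-Q_j)}\gamma\Big)+L\,\mathbb 1(G_{i,L}^c\cup G_{j,L}^c)\Big].$$
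Since $\|Q_i-Q_j\|^2\le2/(vr^3)$, Lemma 5 gives $L^2\|Y_L(Q_i-Q_j)\|_{\rm rms}=O(1)$. Also $\sum_L\alpha_{k,L}\le4$ and $\sum_LL(L^3e^{-cL})^{1/2}<\infty$. The root mean square of the right side is therefore bounded uniformly over instances, agents and arms. ∎

## IV. Conclusion

For a fixed number of arms, the cost of exploration consistency on a strongly connected graph is governed by the profile $r^{3/2}\delta(r)$. On undirected graphs this reduces to volume growth. The cost is polynomial in the network size in dimensions one and two, and it disappears from dimension three on.

Several questions remain. The two bounds differ by a factor of order $\sqrt{M\log M}$ in discrepancy and $\log M$ in overhead. On finite graphs, we have not determined the trade-off for overheads below order $\sqrt{\log T}$. On general directed graphs, the optimal weights use knowledge of the graph. Finally, Algorithm 1 uses the horizon and forwards labeled data, whereas the algorithm of [1] needs neither. It would be useful to know how much of the trade-off can be attained with messages as short as those in [1].
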